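\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}

\title{Quantum Heavy-tailed Bandits: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu, Guan, Aggarwal and Wang studied quantum oracles for rewards with a bounded $(1+v)$-th moment. They obtained mean estimation error $\tilde O(N^{-\frac{2v}{1+v}})$ from $N$ queries, and regret $\tilde O(T^{\frac{1-v}{1+v}})$ for multi-armed bandits (MAB) and stochastic linear bandits (SLB). We give a short proof of all three guarantees, including their stated logarithmic factors, that cites no theorem on quantum algorithms. A telescoping sum shows that a Hadamard test on the Kothari--O'Donnell unitary returns a bounded, nearly unbiased sample of the error of the current estimate. Averaging such samples halves the confidence interval, by Hoeffding's inequality, and the three bounds follow by repeating this step. The proof needs no amplitude estimation, spectral analysis, dyadic splitting of rewards or median boosting.
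\end{abstract}

\section{Introduction}

In a quantum bandit problem, playing an action means making one query to a unitary that encodes its reward distribution. Quantum queries locate a mean faster than classical samples do, and for bounded rewards this gives logarithmic regret \cite{wan}. Wu, Guan, Aggarwal and Wang \cite{wu} extended the speedup to rewards that satisfy only $\E|X|^{1+v}\le u$ for some $v\in(0,1]$. Their main result consists of a mean estimator (their Theorem 3) and the resulting regret bounds for MAB and SLB (their Theorems 4 and 5). All three are governed by the exponent
\[
\alpha=\frac{2v}{1+v}\in(0,1],\qquad\text{for which}\qquad 1-\alpha=\frac{1-v}{1+v}.
\]

The difficulty is the estimator. The one in \cite{wu} splits the reward into dyadic ranges and applies amplitude estimation to each. This multiplies the query count by $\log^{3/2}(1/\delta)$, a factor that the regret proofs there do not charge. At $v=1$ the stated MAB regret is $O(K\log T)$, which leaves no room for it. The known repair is to use the estimator of Kothari and O'Donnell \cite{ko}, as \cite{hu} does for bounded variance, and truncation extends this to $v<1$. That argument is short only because the work is done in \cite{ko}. We therefore ask:

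\medskip
\noindent\textit{Can the bounds of \cite{wu}, with their logarithmic factors, be proved directly from the definition of the oracle?}
\medskip

We show that they can. Our contributions are the following (see Table \ref{tab}).
\begin{itemize}
\item We replace the spectral analysis of the Kothari--O'Donnell unitary by a telescoping sum (Lemma \ref{lem:phase}). This yields a step that halves a confidence interval for a heavy-tailed mean (Lemma \ref{lem:halve}). Iterating it gives the mean estimation bound with no overhead in queries.
\item For MAB, we apply the halving step to the arm with the highest upper confidence bound (UCB). The regret bound is then a geometric sum.
\item For SLB, we estimate $d$ spanning actions per epoch and interpolate. Cramer's rule takes the place of weighted least squares and confidence ellipsoids, and the restriction $v\ge1/3$ of \cite{wu} is not needed.
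\end{itemize}
We prove the guarantees of \cite{wu} in the same model and under the same assumptions, but with simpler algorithms. We make no claim about the pseudocode printed there. Complete proofs are in the Appendix.

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
\textbf{Model}&\textbf{Reference}&\textbf{Range}&\textbf{Quantum result cited}&\textbf{Bound}\\
\midrule
Mean&\cite{wu}&$0<v\le1$&\cite{montanaro}&$O((\log(1/\delta)/N)^\alpha)$, $\tilde O(N)$ queries\\
&Theorem \ref{thm:mean}&$0<v\le1$&none&$O((\log(1/\delta)/N)^\alpha)$, $N$ queries\\
\midrule
MAB&\cite{wu}&$0<v\le1$&\cite{montanaro}&$O(KT^{1-\alpha}\log T)$\\
&\cite{hu}&$v=1$&\cite{ko}&$O(K\log T)$\\
&\cite{wtw}&$0<v\le1$&\cite{wu}&$\tilde O(K^\alpha T^{1-\alpha})$\\
&Theorem \ref{thm:mab}&$0<v\le1$&none&$O((K\log T)^\alpha T^{1-\alpha})$\\
\midrule
SLB&\cite{wu}&$1/3\le v\le1$&\cite{montanaro}&$O(d^2T^{1-\alpha}\log^{3/2}T\,\log^\alpha\frac{d\log T}{\delta})$\\
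&Theorem \ref{thm:slb}&$0<v\le1$&none&$O(d^{1+\alpha}T^{1-\alpha}\log^{\alpha}T\,\log^\alpha\frac{d\log T}{\delta})$\\
\bottomrule
\end{tabular}
\caption{Stated error and regret bounds, for $u=1$, $\delta\le1/2$ and $T\ge\max(K,d)$.}
\label{tab}
\end{table}

\section{Related Work}

\noindent\textbf{Quantum Mean Estimation.}
Amplitude estimation \cite{bhmt} handles bounded variables. Dyadic splitting extends it to bounded variance with a logarithmic loss \cite{heinrich,montanaro}. The closest work to ours is \cite{ko}, which removes that loss using Grover's algorithm with complex phases. The unitary \eqref{eq:U}, the auxiliary vector and its identity \eqref{eq:key}, the option of using a Hadamard test, and the device of giving early steps smaller failure probabilities all come from there. The proof in \cite{ko} bounds the distribution of the eigenphases of the unitary, derives a test for the size of $|\E X|$, and turns the test into an estimator by binary search and median boosting. Tang \cite{tang} describes the eigenvectors explicitly, relates an eigenphase to the mean, and applies phase estimation. Lemma \ref{lem:phase} is a conclusion of the same kind as theirs. Our contribution is its direct proof and its use in the halving step. Refining an estimate by Hadamard tests on powers of a unitary goes back to Kitaev \cite{kitaev}.

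\smallskip
\noindent\textbf{Quantum Bandits.}
The oracle model and UCB with halving radii are due to \cite{wan}, and our MAB accounting follows theirs. Hu et al.\ \cite{hu} combine the algorithms of \cite{wan} with \cite{ko}. Liu, Li and Lui \cite{llz} prove lower bounds and give an elimination algorithm for bounded rewards. For heavy tails, Wu, Tan and Wang \cite{wtw} obtain the dependence $K^\alpha$ and a lower bound that matches up to logarithms. They also obtain SLB regret $\tilde O(d^{1/2+\alpha}T^{1-\alpha})$ for all $v$, which is better in $d$ than both \cite{wu} and Theorem \ref{thm:slb}. Their upper bounds build on existing quantum estimators. We claim no new polynomial rate.

\smallskip
\noindent\textbf{Classical Heavy-tailed Bandits.}
Classically the regret is of order $T^{\frac1{1+v}}$, up to logarithms, for both MAB \cite{bubeck} and SLB \cite{shao}. Our two truncation inequalities are those of \cite{bubeck}, also used in \cite{wu}. Phased elimination \cite[Chapter 22]{ls} and barycentric spanners \cite{ak} are standard, and have been combined before, for example in \cite{uli}.

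\section{Preliminaries}

\subsection{Quantum Computation}

\textbf{Notations and Basics.}
Logarithms are natural unless a base is shown. An oracle for a real random variable $X$ on a finite probability space $(\Omega,P)$ is a unitary $\cO$ with
\begin{equation}\label{eq:oracle}
\cO|0\rangle=\psi:=\sum_{\omega\in\Omega}\sqrt{P(\omega)}\,|\omega\rangle|X(\omega)\rangle .
\end{equation}
A query is one use of $\cO$ or $\cO^\dagger$. As in \cite{wu}, only queries are counted. For a known real function $f$, we identify $Y=f(X)$ with the diagonal operator $|x\rangle\mapsto f(x)|x\rangle$ on the value register. Then
\[
\langle\psi,Y\psi\rangle=\E Y,\qquad \|Y\psi\|^2=\E Y^2 .
\]
We use nothing else about the unit vector $\psi$, so the oracle may also produce arbitrary auxiliary states. Define
\begin{equation}\label{eq:U}
U_Y=(2\psi\psi^\dagger-I)\,\frac{1+iY/2}{1-iY/2}.
\end{equation}
The right factor is a known diagonal unitary. The left factor equals $\cO(2|0\rangle\langle0|-I)\cO^\dagger$, so $U_Y$ costs two queries. Controlled-$U_Y$ also costs two ordinary queries, since it suffices to control the two known gates.

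\smallskip
\noindent\textbf{Hadamard Test.}
With $2n+1$ queries, prepare $(|0\rangle\psi+|1\rangle U_Y^n\psi)/\sqrt2$. Measure the first qubit in the basis $(|0\rangle\pm i|1\rangle)/\sqrt2$ and call the outcome $\xi=\pm1$. The two probabilities are $\|\psi\mp iU_Y^n\psi\|^2/4$, so
\begin{equation}\label{eq:had}
\E\xi=\operatorname{Im}\langle\psi,U_Y^n\psi\rangle .
\end{equation}
Every test uses fresh registers. Hence the guarantee of each subroutine below holds conditionally on everything that precedes the call.

\subsection{Bandits with Heavy-tailed Rewards}

Each action $a$ has a reward $X_a$ with mean $\mu_a$ and an oracle $\cO_a$ of the form \eqref{eq:oracle}. Every reward satisfies
\begin{equation}\label{eq:moment}
\E|X|^{1+v}\le u
\end{equation}
for known $u>0$ and $v\in(0,1]$. In MAB there are $K$ actions. In SLB the actions form a fixed bounded set $\cA\subset\R^d$, possibly infinite, and $\mu_a=a^\top\theta^*$ for an unknown $\theta^*$. Let $a^*$ be an optimal action and $\Delta_a=\mu_{a^*}-\mu_a$. In each of $T\ge2$ rounds the learner picks an action $a_t$ and makes one query to its oracle. The regret is $\cR_T=\sum_{t=1}^T\Delta_{a_t}$. Our algorithms stop after round $T$, even inside a subroutine.

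Dividing the rewards by $u^{\frac1{1+v}}$ reduces everything to $u=1$. Algorithms, lemmas and proofs use this normalization, and the theorems restore the scale. In particular $|\mu_a|\le1$ and $\Delta_a\le2$. Throughout, $C=10^4$; constants are not optimized.

\section{Quantum Mean Estimator for Heavy-tailed Distributions}\label{sec:mean}

The first lemma says that if $Y$ has a small second moment, then $U_Y^n$ essentially multiplies $\psi$ by $e^{in\E Y}$. No bound on the values of $Y$ is required.

\begin{lemma}\label{lem:phase}
Let $m=\E Y$ and $\rho=(\E Y^2)^{1/2}$. For every integer $n\ge1$,
\[
\|U_Y^n\psi-e^{inm}\psi\|\le\rho\,(1+n|m|).
\]
\end{lemma}

Suppose that $\mu=\E X$ is known to lie within $r$ of $c$. Algorithm \ref{alg:halve} truncates, centers and scales $X$ so that $n\E Y$ is close to $(\mu-c)/r$ and $\rho$ is small. The Hadamard test then has mean close to $\sin((\mu-c)/r)$. Thus $c+r\xi$ is a bounded sample of $\mu$ with small bias, and an ordinary average improves the estimate.

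\begin{algorithm}[ht]
\caption{$\mathsf{Halve}(\cO,c,r,\delta)$}\label{alg:halve}
\begin{algorithmic}[1]
\Require Oracle $\cO$ for $X$, center $c$, radius $r\in(0,1]$, failure probability $\delta\in(0,1)$
\State $n\gets\lceil(100/r)^{1/\alpha}\rceil$ and $k\gets\lceil32\log(2/\delta)\rceil$.
\State $\bar X\gets X\cdot\mathbf 1\{|X|^{1+v}\le n^2\}$ and $Y\gets(\bar X-c)/(nr)$.
\State Run the Hadamard test for $U_Y^n$ independently $k$ times, and let $\bar\xi$ be the average outcome.
\State Output $c+r\bar\xi$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:halve}
Algorithm \ref{alg:halve} always makes at most $(C/r)^{1/\alpha}\log(2/\delta)$ queries. If $\E|X|^{1+v}\le1$ and $|\mu-c|\le r$, its output is within $r/2$ of $\mu$ with probability at least $1-\delta$.
\end{lemma}

The estimator starts from the interval $[-1,1]$ and halves it as often as the budget allows. Early steps are cheap, so they are run with higher confidence.

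\begin{algorithm}[ht]
\caption{$\mathsf{Mean}(\cO,N,\delta)$}\label{alg:mean}
\begin{algorithmic}[1]
\Require Oracle $\cO$ for $X$, budget $N\ge1$, failure probability $\delta\in(0,1)$
\State Let $J\ge0$ be the largest integer with $3(C2^J)^{1/\alpha}\log(2/\delta)\le N$, or $J=0$ if there is none.
\State $c\gets0$.
\For{$j=0,\dots,J-1$}
\State $c\gets\mathsf{Halve}(\cO,c,2^{-j},2^{j-J}\delta)$.
\EndFor
\State Output $\hat\mu=c$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Mean estimation]\label{thm:mean}
Under \eqref{eq:moment}, Algorithm \ref{alg:mean} makes at most $N$ queries, and with probability at least $1-\delta$,
\[
|\hat\mu-\mu|\le6C\,u^{\frac1{1+v}}\left(\frac{\log(2/\delta)}{N}\right)^{\frac{2v}{1+v}}.
\]
\end{theorem}

\begin{remark}
In the usual range $\delta\le1/2$ we have $\log(2/\delta)\le2\log(1/\delta)$. So this is the error bound of \cite[Theorem 3]{wu}, with $N$ queries in place of $\tilde O(N)$. The constant does not depend on $v$.
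\end{remark}

\section{Quantum Multi-armed Bandits with Heavy-tailed Rewards}\label{sec:mab}

A UCB algorithm already keeps a confidence interval for each arm, and this is the input that $\mathsf{Halve}$ needs. One call per epoch therefore suffices, and the MAB bound depends only on Lemmas \ref{lem:phase} and \ref{lem:halve}.

\begin{algorithm}[ht]
\caption{Halving-UCB}\label{alg:mab}
\begin{algorithmic}[1]
\Require Oracles $\cO_1,\dots,\cO_K$, horizon $T$
\State $c_a\gets0$ and $r_a\gets1$ for every arm $a$.
\While{rounds remain}
\State Choose an arm $a$ that maximizes $c_a+r_a$.
\State $c_a\gets\mathsf{Halve}(\cO_a,c_a,r_a,T^{-2})$, then $r_a\gets r_a/2$.
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Regret bound]\label{thm:mab}
Under \eqref{eq:moment}, Algorithm \ref{alg:mab} satisfies
\[
\E\cR_T\le u^{\frac1{1+v}}\Big(4C\big(K\log(2T^2)\big)^{\frac{2v}{1+v}}\,T^{\frac{1-v}{1+v}}+2\Big).
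\]
\end{theorem}

\begin{remark}
Since $\alpha\le1$, this implies the bound $O(u^{\frac1{1+v}}KT^{\frac{1-v}{1+v}}\log T)$ of \cite[Theorem 4]{wu} for every $v\in(0,1]$, with every query charged as a round.
\end{remark}

\section{Quantum Stochastic Linear Bandits with Heavy-tailed Rewards}\label{sec:slb}

In SLB the means of $d$ well-chosen actions determine all the others with little loss of accuracy. Such actions exist by the following lemma of \cite{ak}, whose short proof we include.

\begin{lemma}\label{lem:span}
Every nonempty bounded set $S\subset\R^d$ contains points $b_1,\dots,b_d$, repetitions allowed, such that each $a\in S$ can be written as $a=\sum_j\gamma_j(a)b_j$ with all $|\gamma_j(a)|\le2$.
\end{lemma}

Algorithm \ref{alg:slb} estimates the means of these actions, discards the actions that are visibly suboptimal, and doubles the budget.

\begin{algorithm}[ht]
\caption{Spanner Elimination}\label{alg:slb}
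\begin{algorithmic}[1]
\Require Oracles $\cO_a$ for $a\in\cA$, horizon $T$, failure probability $\delta\in(0,1)$
\State $\cA_0\gets\cA$, $M\gets\lceil\log_2(1+T/d)\rceil$ and $\ell\gets\log(2dM/\delta)$.
\For{$s=0,\dots,M-1$}
\State Take $b_j$ and $\gamma_j$ from Lemma \ref{lem:span} for the set $\cA_s$.
\State For $j=1,\dots,d$, set $x_j\gets\mathsf{Mean}(\cO_{b_j},2^s,\frac{\delta}{dM})$, spending any unused budget on $b_j$.
\State $f_s(a)\gets\sum_j\gamma_j(a)x_j$ for $a\in\cA_s$, and $\epsilon_s\gets12Cd\,(\ell/2^s)^\alpha$.
\State $\cA_{s+1}\gets\{a\in\cA_s: f_s(a)\ge\sup_{\cA_s}f_s-2\epsilon_s\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Regret bound]\label{thm:slb}
Assume \eqref{eq:moment} with any $v\in(0,1]$, and let $M=\lceil\log_2(1+T/d)\rceil$. With probability at least $1-\delta$, Algorithm \ref{alg:slb} satisfies
\[
\cR_T\le96C\,u^{\frac1{1+v}}\,d\left(dM\log\frac{2dM}{\delta}\right)^{\frac{2v}{1+v}}T^{\frac{1-v}{1+v}}.
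\]
For $\delta=1/T$, the expected regret is at most this bound plus $2u^{\frac1{1+v}}$.
\end{theorem}

\begin{remark}
For $v\ge1/3$, the bound of \cite[Theorem 5]{wu} is
\[
O\Big(u^{\frac1{1+v}}d^2\Lambda^{3/2}\,T^{1-\alpha}\log^\alpha\frac{d\Lambda}{\delta}\Big),\qquad
\Lambda=\log\Big(1+\frac{L^2T^{2\alpha}}{d\lambda}\Big).
\]
Here the norm bound $L$ and the regularizer $\lambda$ are constants, and $\log(d\Lambda/\delta)$ is read as at least $1$. In this range $2\alpha\ge1$. If $T\ge d$, then $1\le M=O(\Lambda)$, so $d^{1+\alpha}M^\alpha=O(d^2\Lambda^{3/2})$ and Theorem \ref{thm:slb} implies their bound. If $T<d$, then $\Lambda=\Omega(T/d)$, and their bound follows from the trivial $\cR_T\le2u^{\frac1{1+v}}T$. As in \cite{wu}, the classical cost of optimizing over $\cA$ is not counted.
\end{remark}

\section{Conclusions}

We derived the mean estimation, MAB and SLB bounds of \cite{wu} from one step that halves a confidence interval. The quantum part of that step consists of the identity \eqref{eq:key}, a telescoping sum and a Hadamard test. The remainder is truncation, Hoeffding's inequality and standard bandit accounting.

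\appendix

\section{Useful Lemmas}

\begin{lemma}[Hoeffding's inequality \cite{hoeffding}]\label{lem:hoef}
If $\bar\xi$ is the average of $k$ independent random variables with values in $[-1,1]$, then $\Pr[|\bar\xi-\E\bar\xi|>t]\le2e^{-kt^2/2}$ for every $t>0$.
\end{lemma}

We also use the concavity of $t\mapsto t^{1-\alpha}$: for at most $q$ positive numbers $t_j$ with sum $T$,
\begin{equation}\label{eq:concave}
\sum_jt_j^{1-\alpha}\le q^\alpha T^{1-\alpha}.
\end{equation}

\section{Omitted Proofs of Section \ref{sec:mean}}

\begin{proof}[\bf Proof of Lemma \ref{lem:phase}]
Put $w=(1-iY/2)\psi$, so that $\|w-\psi\|=\rho/2$. By \eqref{eq:U},
\begin{equation}\label{eq:key}
U_Yw=(2\psi\psi^\dagger-I)(1+iY/2)\psi=(2+im)\psi-(1+iY/2)\psi=w+im\psi .
\end{equation}
Since $|m|\le\rho$, this gives
\[
\|(U_Y-e^{im})w\|=\|(1-e^{im})(w-\psi)+(1+im-e^{im})\psi\|\le\frac{|m|\rho}2+\frac{m^2}2\le|m|\rho .
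\]
Now $U_Y^n-e^{inm}=\sum_{j=0}^{n-1}e^{i(n-1-j)m}\,U_Y^j\,(U_Y-e^{im})$ and $U_Y$ is unitary, so $\|(U_Y^n-e^{inm})w\|\le n|m|\rho$. Replacing $w$ by $\psi$ adds at most $2\|w-\psi\|=\rho$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:halve}]
We have $k\le34\log(2/\delta)$ and $2n+1\le2.03\,(100/r)^{1/\alpha}$. The bound on the query count $k(2n+1)$ follows, because $34\cdot2.03\le100^{1/\alpha}$.

The truncation level is $B=n^{2/(1+v)}$. The moment bound gives
\[
|\E\bar X-\mu|\le B^{-v}=n^{-\alpha},\qquad (\E\bar X^2)^{1/2}\le B^{(1-v)/2}=n^{1-\alpha}.
\]
Also $|c|\le|\mu|+r\le2\le2n^{1-\alpha}$, and $n^{-\alpha}\le r/100$. Put $x=(\mu-c)/r\in[-1,1]$, and let $m,\rho$ be as in Lemma \ref{lem:phase}. Then
\[
|nm-x|=\frac{|\E\bar X-\mu|}{r}\le0.01,\qquad \rho\le\frac{(\E\bar X^2)^{1/2}+|c|}{nr}\le\frac{3n^{-\alpha}}{r}\le0.03 .
\]
By \eqref{eq:had} and Lemma \ref{lem:phase}, $|\E\xi-\sin(nm)|\le0.03\cdot2.01$. Moreover $|\sin(nm)-\sin x|\le0.01$ and $|\sin x-x|\le1/6$. These three errors sum to less than $1/4$, so $|\E\xi-x|\le1/4$. By Lemma \ref{lem:hoef}, $|\bar\xi-\E\xi|\le1/4$ except with probability $2e^{-k/32}\le\delta$. When this holds, $|c+r\bar\xi-\mu|=r|\bar\xi-x|\le r/2$.
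\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:mean}]
Initially $|\mu-c|\le1$, and the failure probabilities $2^{j-J}\delta$ sum to at most $\delta$. By Lemma \ref{lem:halve}, $|\hat\mu-\mu|\le2^{-J}$ with probability at least $1-\delta$. Write $\ell=\log(2/\delta)$. The choice of $J$ gives $N<3(C2^{J+1})^{1/\alpha}\ell$, hence $2^{-J}\le6C(\ell/N)^\alpha$.

If $J=0$, no query is made. Otherwise index the calls by $h=J-j$. Since $1/\alpha\ge1$, the number of queries is at most
\[
\sum_{h=1}^J(C2^{J-h})^{1/\alpha}\log\frac{2^{h+1}}\delta
\le(C2^J)^{1/\alpha}\,\ell\sum_{h\ge1}\frac{h+1}{2^h}
=3(C2^J)^{1/\alpha}\ell\le N.\qedhere
\]
\end{proof}

\section{Omitted Proofs of Section \ref{sec:mab}}

\begin{proof}[\bf Proof of Theorem \ref{thm:mab}]
There are at most $T$ calls to $\mathsf{Halve}$. By Lemma \ref{lem:halve} and a union bound over the first call that fails, with probability at least $1-1/T$ we have $|\mu_a-c_a|\le r_a$ for all arms at every selection. The complementary event adds at most $2T/T=2$ to the expected regret.

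On the good event, whenever arm $a$ is selected,
\[
\mu_{a^*}\le c_{a^*}+r_{a^*}\le c_a+r_a\le\mu_a+2r_a .
\]
So every call on $a$, including an interrupted one, has radius at least $\Delta_a/2$. From one call on $a$ to the next the radius halves, and the cost bound of Lemma \ref{lem:halve} at least doubles. With $\ell=\log(2T^2)$, a suboptimal arm is therefore played $T_a\le2(2C/\Delta_a)^{1/\alpha}\ell$ times. Thus $\Delta_a\le4C(\ell/T_a)^\alpha$ whenever $T_a>0$, and \eqref{eq:concave} gives
\[
\cR_T=\sum_a\Delta_aT_a\le4C\ell^\alpha\sum_{a:\,T_a>0}T_a^{1-\alpha}\le4C(K\ell)^\alpha T^{1-\alpha}.\qedhere
\]
\end{proof}

\section{Omitted Proofs of Section \ref{sec:slb}}

\begin{proof}[\bf Proof of Lemma \ref{lem:span}]
The case $S=\{0\}$ is trivial. Otherwise take coordinates on the span of $S$, of dimension $k$. Choose $b_1,\dots,b_k\in S$ with $|\det(b_1,\dots,b_k)|$ at least half of its supremum over $S^k$, which is positive and finite. By Cramer's rule, $\gamma_j(a)$ is the determinant with $b_j$ replaced by $a$, divided by $\det(b_1,\dots,b_k)$. Hence $|\gamma_j(a)|\le2$. For $k<j\le d$, put $b_j=b_1$ and $\gamma_j=0$.
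\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:slb}]
Each $\cA_s$ is nonempty and bounded. A full epoch $s$ lasts $d2^s$ rounds, so the $M$ epochs cover $d(2^M-1)\ge T$ rounds. By Theorem \ref{thm:mean} and a union bound over at most $dM$ calls, with probability at least $1-\delta$ every completed call satisfies $|x_j-\mu_{b_j}|\le6C(\ell/2^s)^\alpha$. Assume this event.

By linearity $\mu_a=\sum_j\gamma_j(a)\mu_{b_j}$, so $|f_s(a)-\mu_a|\le\epsilon_s$ on $\cA_s$ for every completed epoch. If $a^*\in\cA_s$, then $f_s(a^*)\ge\mu_{a^*}-\epsilon_s\ge\sup_{\cA_s} f_s-2\epsilon_s$. Hence $a^*$ is never discarded. Every $a\in\cA_{s+1}$ has $f_s(a)\ge f_s(a^*)-2\epsilon_s$, and so $\Delta_a\le4\epsilon_s\le8\epsilon_{s+1}$. Also $\Delta_a\le2\le8\epsilon_0$ on $\cA_0$.

Let $t_s\le d2^s$ be the number of rounds actually played in epoch $s$. If $t_s>0$, then $\epsilon_s\le12Cd\,(d\ell/t_s)^\alpha$. By \eqref{eq:concave},
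\[
\cR_T\le\sum_s8\epsilon_st_s\le96Cd\,(d\ell)^\alpha\sum_{s:\,t_s>0}t_s^{1-\alpha}\le96Cd\,(dM\ell)^\alpha T^{1-\alpha}.
\]
The failure event adds at most $2T\delta$ to the expected regret, which proves the last claim.
\end{proof}

\end{document}
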